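# A Short Proof that Low Logit Rank Models Are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Liu and Shetty proved that a language model whose logit matrices are close on average to low rank matrices can be learned in polynomial time from logit queries. Their algorithm searches adaptively for informative futures, recomputes spanners as it goes, and terminates by an elliptical potential argument.

We give a short, self-contained proof of their theorem that uses none of these steps. The learner samples sequences from the model and queries their splices. It then predicts each logit as the value of a zero-sum game whose payoffs are read from the resulting table. The analysis rests on a telescoping sum and Cramer's rule. It tolerates a larger approximation error than the original and uses fewer queries.

## 1 Introduction

A learning theory for large language models needs assumptions that real models plausibly satisfy and that algorithms can exploit. Golowich, Liu and Shetty proposed *low logit rank* as such an assumption. They observed an approximate form of it in trained models [GLS26], and proved that a sufficiently accurate form of it allows efficient learning from queries [GLS25].

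Their proof, the only earlier one we know of, deals with three difficulties. The logit matrices are exponentially large. Errors can multiply when a hidden state is passed from one position to the next. Finally, the assumption holds only on average, so it may fail on the strings that an adaptive learner decides to query.

This paper handles all three with one observation:

> ***Every logit is the value of a zero-sum game of approximately low rank, and restricting both players to a random sample nearly preserves that value.***

### 1.1 Low Logit Rank

Let $\Sigma$ be an alphabet of size $q$. We write concatenation as juxtaposition, and $y_{s:t}=y_s\cdots y_t$, which is empty when $s>t$.

**Definition 1.1 (Language model and logits).** A *language model* is a distribution $\mathbb M$ on $\Sigma^T$. We take it to have full support, so that its logits are finite. For a history $h$ of length less than $T$, let $\mathbb M(z\mid h)$ be the probability that the next token is $z$. The *mean-centered logits* are
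$$
\mathbb L(z\mid h)=\log \mathbb M(z\mid h)-\frac1q\sum_{z'\in\Sigma}\log \mathbb M(z'\mid h).
$$

Thus $\mathbb M(\cdot\mid h)=\operatorname{softmax}(\mathbb L(\cdot\mid h))$, where $\operatorname{softmax}(u)_z=e^{u_z}/\sum_{z'}e^{u_{z'}}$.

The *logit matrix* at position $s$ has a row for each history $h\in\Sigma^s$ and a column for each pair of a future $f\in\Sigma^{\le T-s-1}$ and a token $z$. Its entries are $\mathbb L(z\mid hf)$. The model has *logit rank $d$* if all these matrices have rank at most $d$.

#### 1.1.1 Approximate Low Logit Rank

The approximate notion compares each logit matrix with a low rank matrix at a random row and an independent random column.

**Definition 1.2.** The model $\mathbb M$ has *$\varepsilon_{\mathsf{avg}}$-approximate logit rank $d$* if there are vectors $a_s(h),\,b_s(f,z)\in\mathbb R^d$ whose residuals
$$
r_s(h,f,z):=\mathbb L(z\mid hf)-\langle a_s(h),\,b_s(f,z)\rangle
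$$
satisfy
$$
\mathbb E\,\big|r_s(x_{1:s-1}\sigma,\;w_{s+1:t},\;z)\big|\le\varepsilon_{\mathsf{avg}}\qquad\text{for all }1\le s\le t<T.\tag{1}
$$
Here $x,w\sim\mathbb M$ and $\sigma,z\sim\operatorname{Unif}(\Sigma)$ are independent.

This is [GLS25, Definition 1.6] with the low rank matrices written in factored form, and without the case $s=0$, which we do not need. The main theorem of [GLS25] also assumes a bound $\alpha$ on the norms of the factors.

### 1.2 Our Contributions

**Definition 1.3 (Logit oracle).** A *logit query* submits a history $h$ and receives the vector $\log\mathbb M(\cdot\mid h)$, which determines $\mathbb L(\cdot\mid h)$.

**Theorem 1.4 (Main theorem; informal version of Theorem 5.6).** *Suppose $\mathbb M$ has $\varepsilon_{\mathsf{avg}}$-approximate logit rank $d$, where $\varepsilon_{\mathsf{avg}}\le 1/\operatorname{poly}(T,d,q,1/\varepsilon)$. Then, using logit queries, one can find in polynomial time an efficiently sampleable model within total variation distance $\varepsilon$ of $\mathbb M$.*

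Our algorithm differs from that of [GLS25], but its guarantee implies theirs in every parameter. In the table below, $\delta$ is the failure probability, and the polylogarithmic factors include $\log(\alpha/\delta)$.

| | [GLS25, Theorem 5.14] | Theorem 5.6 |
|---|---|---|
| Tolerated $\varepsilon_{\mathsf{avg}}$ | $\varepsilon^9/(T^{31}d^{9.5}q^4\cdot\mathrm{polylog})$ | $\varepsilon^3/(5000\,T^6d^2q^4)$ |
| Queries $N$ | $T^{13}d^4q^4\varepsilon^{-4}\cdot\mathrm{polylog}$ | $O(T^6d^2q^3\varepsilon^{-2}\log(2/\delta))$ |
| Running time | $\operatorname{poly}(N)$ | $\operatorname{poly}(N)$ |

The only outside facts we use are Cramer's rule, the inequalities of Markov and Hoeffding, and the duality and polynomial-time solvability of linear programs.

## 2 Technical Overview

### 2.1 Writing a logit as the value of a game

Suppose we want to predict $v=\mathbb L(z\mid y_{1:t})$ for a fresh sequence $y\sim\mathbb M$. Put $h=y_{1:t}$. One player chooses $x\in\Sigma^T$, the other chooses $w\in\Sigma^T$, and the first pays the second
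$$
G_{h,z}(x,w):=\mathbb L(z\mid x_{1:t})+\sum_{s=1}^t\Big[\mathbb L(z\mid x_{1:s-1}\,h_s\,w_{s+1:t})-\mathbb L(z\mid x_{1:s}\,w_{s+1:t})\Big].\tag{2}
$$
If $x=y$, every bracket vanishes. If $w=y$, the sum telescopes. In both cases the payoff is $v$.

**Main Idea 2.1.** *Either player can force the payoff $v$ by playing $y$. Yet each term of (2) involves at most one token of $h$. So $O(T^2q)$ queries determine the payoff at $(x,w)$ for every history $h$ at once.*

### 2.2 Playing the game on a sample

The learner tabulates these queries for $n$ sampled choices of $x$ and $n$ sampled choices of $w$. The fresh sequence $y$ will usually not be among them.

This is where low rank helps. Up to residuals, the payoff is bilinear in feature vectors $\Phi(x),\Phi(w)$ of dimension $D\le 2T^2qd$. By symmetry, $\Phi(y)$ is a combination of $n$ sampled feature vectors with coefficients in $[-1,1]$, except with probability $D/(n+1)$.

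**Main Idea 2.2.** *If mixed strategies may have bounded negative weights, each player can imitate $y$ using only the sample. The sampled game therefore has value close to $v$.*

The imitating strategies only need to exist. The algorithm never computes features, spanners or hidden states, so there is no recursion in which errors could multiply. The table is determined by the samples, so there is no search whose termination must be proved. Every residual that arises pairs two independent sequences, so (1) bounds it directly.

## 3 Related Work

Learning from a table indexed by prefixes and suffixes goes back to Angluin [Ang87]; for weighted automata, see [BBB+00]. Analyzing a string through a chain of hybrids is also classical in that area [RS93]. Mahajan, Kakade, Krishnamurthy and Zhang [MKKZ23] and Liu and Moitra [LM25] learn models whose conditional *probabilities* have low rank.

Lemma 5.1 combines two known arguments. One is the maximum determinant construction of Auerbach bases, or barycentric spanners [AK08]. The other is leave-one-out counting, as in [GW01]. Both [LM25] and [GLS25] already use the fact that a sample spans most of its distribution. Raising the success probability by repetition and validation is standard, as is the distance estimator we use for it (see, e.g., [CR14]).

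**Tensor trains.** Cross approximation reconstructs a tensor with low rank unfoldings from entries of the form prefix, symbol, suffix [OT10, QLG+22]. The alternating sum (2) has the same shape as the projector onto the tangent space of the tensor train manifold [LOV15, Corollary 3.2] and its interpolatory version [Dek24].

**Low logit rank models.** The closest work is [GLS25], to which we owe three ideas besides the problem itself. Their Lemma 5.12 shows that their adaptive queries are all splices of sampled sequences; we query all such splices. Their sampler solves a new linear program with bounded coefficients at each token, and ours also solves such programs at each token. Their Lemma 5.8 adds up discrepancies position by position, which is a relative of the telescoping in (2). To our knowledge, the reduction to a game is new.

## 4 Algorithm

### 4.1 Preliminaries on the oracle and on games

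With $T$ logit queries we can draw $y\sim\mathbb M$ token by token. This also reveals $\mathbb M(y)$ and the logits at every proper prefix of $y$.

For $A\in\mathbb R^{n\times n}$, define
$$
\operatorname{val}(A):=\min_{p\in\mathcal P}\,\max_{p'\in\mathcal P}\;p^\top Ap',\qquad\text{where}\quad \mathcal P:=\Big\{p\in[-1,1]^n:\ \sum_i p_i=1\Big\}.
$$
Dualizing the inner maximum shows that $\operatorname{val}(A)$ is the minimum of $\lambda+\|A^\top p-\lambda\mathbf 1\|_1$ over $p\in\mathcal P$ and $\lambda\in\mathbb R$. This is a linear program with $O(n)$ variables and constraints.

### 4.2 Algorithm description

**Algorithm 1 (Learning).** The input is an integer $n$.

1. Draw $x^1,\dots,x^n,w^1,\dots,w^n\sim\mathbb M$ independently, recording $\mathbb L(\cdot\mid x^i_{1:t})$ for $i\in[n]$ and $0\le t<T$.
2. Query $\mathbb L(\cdot\mid x^i_{1:s-1}\,\sigma\,w^j_{s+1:t})$ for all $i,j\in[n]$, $\sigma\in\Sigma$ and $1\le s\le t<T$.
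3. Return the samples and the table of answers.

**Algorithm 2 (Sampling).** The input is a table from Algorithm 1. Start from the empty history $h$ and repeat the following $T$ times.

1. For each $z\in\Sigma$, compute $\hat{\mathbb L}(z\mid h):=\operatorname{val}\big((G_{h,z}(x^i,w^j))_{i,j\in[n]}\big)$.
2. Append to $h$ a token drawn from $\operatorname{softmax}(\hat{\mathbb L}(\cdot\mid h))$.

Every term of $G_{h,z}(x^i,w^j)$ is in the table: for the brackets in (2), take $\sigma=h_s$ and $\sigma=x^i_s$. So Algorithm 2 makes no queries. Let $\hat{\mathbb M}$ be the distribution of the sequence it produces. Drawing from $\hat{\mathbb M}$, or evaluating a probability $\hat{\mathbb M}(y)$, takes $Tq$ linear programs.

## 5 Analysis of the Algorithm

### 5.1 Technical preliminaries

Say that a vector $u$ is *covered* by $u_1,\dots,u_n$ if $u=\sum_ic_iu_i$ for some $c\in[-1,1]^n$.

**Lemma 5.1.** *If $u_0,\dots,u_n\in\mathbb R^D$ are i.i.d., then $u_0$ is covered by $u_1,\dots,u_n$ with probability at least $1-D/(n+1)$.*

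*Proof.* Fix the $n+1$ vectors and identify their span with $\mathbb R^k$, where $k\le D$. Choose $k$ of them whose determinant is largest in absolute value. By Cramer's rule, these cover each of the remaining vectors. Hence at most $D$ of the $n+1$ vectors fail to be covered by the others. By symmetry, all indices have the same probability of failing. ∎

**Lemma 5.2.** *Let $\hat{\mathbb M}$ have next-token distributions $\operatorname{softmax}(\hat{\mathbb L}(\cdot\mid h))$, and put $\ell(y):=\max\{0,\,1-\hat{\mathbb M}(y)/\mathbb M(y)\}\in[0,1]$. Then*
$$
D_{\mathsf{TV}}(\mathbb M,\hat{\mathbb M})=\mathbb E_{y\sim\mathbb M}\,\ell(y)\qquad\text{and}\qquad \ell(y)\le\sum_{t=0}^{T-1}\sum_{z\in\Sigma}\big|\hat{\mathbb L}(z\mid y_{1:t})-\mathbb L(z\mid y_{1:t})\big|.
$$

*Proof.* The equality restates $D_{\mathsf{TV}}(\mathbb M,\hat{\mathbb M})=\sum_y\max\{0,\mathbb M(y)-\hat{\mathbb M}(y)\}$. For the inequality, fix $h$ and let $\theta=\hat{\mathbb L}(\cdot\mid h)-\mathbb L(\cdot\mid h)$. Then
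$$
\frac{\hat{\mathbb M}(z\mid h)}{\mathbb M(z\mid h)}=\frac{e^{\theta_z}}{\sum_{z'}\mathbb M(z'\mid h)\,e^{\theta_{z'}}}\ \ge\ e^{\theta_z-\max_{z'}\theta_{z'}}\ \ge\ e^{-\|\theta\|_1}.\tag{3}
$$
Multiply over the tokens of $y$ and use $1-e^{-u}\le u$. ∎

### 5.2 Definitions for the analysis

Fix vectors $a_s,b_s$ as in Definition 1.2. For $x\in\Sigma^T$, let the *feature vector* $\Phi(x)$ be the concatenation of:

- the constant $1$;
- the numbers $\mathbb L(z\mid x_{1:t})$, for $0\le t<T$ and $z\in\Sigma$;
- the vectors $a_s(x_{1:s-1}\sigma)-a_s(x_{1:s})$, for $1\le s<T$ and $\sigma\in\Sigma$;
- the vectors $b_s(x_{s+1:t},z)$, for $1\le s\le t<T$ and $z\in\Sigma$.

Its dimension is $D=1+Tq+(T-1)qd+\binom T2qd\le 2T^2qd$. The map $\Phi$ depends neither on the samples nor on the logit being predicted.

We collect the residuals of a pair of sequences in
$$
\rho_{t,z}(x,w):=\sum_{s=1}^t\sum_{\sigma\in\Sigma}\big|r_s(x_{1:s-1}\sigma,\;w_{s+1:t},\;z)\big|.
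$$
For independent $x,w\sim\mathbb M$, summing (1) over the $\binom T2$ pairs $(s,t)$ gives
$$
\mathbb E\sum_{t=0}^{T-1}\sum_{z\in\Sigma}\rho_{t,z}(x,w)\le\tfrac12T^2q^2\,\varepsilon_{\mathsf{avg}}.\tag{4}
$$

### 5.3 Supporting lemmas

The first lemma holds for every language model.

**Lemma 5.3.** *Let $x,y,w\in\Sigma^T$, $0\le t<T$, $z\in\Sigma$ and $h=y_{1:t}$. Then*
$$
G_{h,z}(y,w)=G_{h,z}(x,y)=\mathbb L(z\mid h).
$$

*Proof.* In $G_{h,z}(y,w)$, each bracket of (2) is zero. For the other identity, put $H_s=\mathbb L(z\mid x_{1:s}\,y_{s+1:t})$. Then $G_{h,z}(x,y)=H_t+\sum_{s=1}^t(H_{s-1}-H_s)=H_0=\mathbb L(z\mid h)$. ∎

The next lemma is the core of the proof. It involves no randomness.

**Lemma 5.4.** *Suppose $\Phi(y)$ is covered by $\Phi(x^1),\dots,\Phi(x^n)$ and also by $\Phi(w^1),\dots,\Phi(w^n)$. Write $x^0=w^0=y$. Then for all $0\le t<T$ and $z\in\Sigma$,*
$$
\big|\hat{\mathbb L}(z\mid y_{1:t})-\mathbb L(z\mid y_{1:t})\big|\ \le\ \Delta:=\sum_{\substack{0\le i,j\le n\\(i,j)\ne(0,0)}}\rho_{t,z}(x^i,w^j).
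$$

*Proof.* Write $\Phi(y)=\sum_{i=1}^nc_i\Phi(x^i)=\sum_{j=1}^nc'_j\Phi(w^j)$ with $c,c'\in[-1,1]^n$. The constant coordinate of $\Phi$ shows that $c,c'\in\mathcal P$.

Let $v=\mathbb L(z\mid y_{1:t})$, and let $G_{ij}=G_{y_{1:t},z}(x^i,w^j)$ for $0\le i,j\le n$. By Lemma 5.3, $G_{0j}=G_{i0}=v$. Decompose $G_{ij}=\tilde G_{ij}+E_{ij}$, where
$$
\begin{aligned}
\tilde G_{ij}&=\mathbb L(z\mid x^i_{1:t})\cdot 1+\sum_{s=1}^t\big\langle a_s(x^i_{1:s-1}y_s)-a_s(x^i_{1:s}),\ b_s(w^j_{s+1:t},z)\big\rangle,\\
E_{ij}&=\sum_{s=1}^t\Big[r_s(x^i_{1:s-1}y_s,\,w^j_{s+1:t},\,z)-r_s(x^i_{1:s},\,w^j_{s+1:t},\,z)\Big].
\end{aligned}
$$
The $s$-th bracket of $E_{ij}$ vanishes if $y_s=x^i_s$. Otherwise its two residuals correspond to distinct terms of $\rho_{t,z}(x^i,w^j)$. Hence $|E_{ij}|\le\rho_{t,z}(x^i,w^j)$.

With $y,t,z$ fixed, $\tilde G_{ij}$ is a fixed bilinear form evaluated at $\Phi(x^i)$ and $\Phi(w^j)$. Therefore
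$$
\sum_{i=1}^nc_i\tilde G_{ij}=\tilde G_{0j}=v-E_{0j},\qquad \sum_{j=1}^nc'_j\tilde G_{ij}=\tilde G_{i0}=v-E_{i0}.
$$
Adding back the errors gives
$$
\Big|\sum_{i=1}^nc_iG_{ij}-v\Big|\le\sum_{i=0}^n|E_{ij}|\quad(j\in[n]),\qquad\quad\Big|\sum_{j=1}^nc'_jG_{ij}-v\Big|\le\sum_{j=0}^n|E_{ij}|\quad(i\in[n]).
$$

Let $A=(G_{ij})_{i,j\in[n]}$, so that $\hat{\mathbb L}(z\mid y_{1:t})=\operatorname{val}(A)$. The entries of any $p\in\mathcal P$ lie in $[-1,1]$ and sum to $1$. The last display thus gives $|c^\top Ap-v|\le\Delta$ and $|p^\top Ac'-v|\le\Delta$. Consequently
$$
v-\Delta\ \le\ \min_{p\in\mathcal P}p^\top Ac'\ \le\ \operatorname{val}(A)\ \le\ \max_{p\in\mathcal P}c^\top Ap\ \le\ v+\Delta.\qquad∎
$$

Taking expectations gives a guarantee for a single run.

**Lemma 5.5.** *If $\mathbb M$ has $\varepsilon_{\mathsf{avg}}$-approximate logit rank $d$, then the model $\hat{\mathbb M}$ obtained from Algorithm 1 satisfies*
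$$
\mathbb E\,D_{\mathsf{TV}}(\mathbb M,\hat{\mathbb M})\le\frac{4T^2qd}{n+1}+\frac{(n+1)^2T^2q^2}{2}\,\varepsilon_{\mathsf{avg}}.
$$

*Proof.* Draw $y\sim\mathbb M$ independently of the algorithm's samples. By two applications of Lemma 5.1, the event $\mathcal B$ that the hypothesis of Lemma 5.4 fails has probability at most $2D/(n+1)$. By Lemmas 5.2 and 5.4, every outcome satisfies
$$
\ell(y)\le\mathbf 1_{\mathcal B}+\sum_{(i,j)\ne(0,0)}\ \sum_{t,z}\rho_{t,z}(x^i,w^j).
$$
For each $(i,j)\ne(0,0)$, the sequences $x^i$ and $w^j$ are independent draws from $\mathbb M$, so (4) applies. There are fewer than $(n+1)^2$ such pairs. Take expectations and use the equality in Lemma 5.2. ∎

### 5.4 Proof of main theorem

It remains to choose $n$ and to raise the success probability.

**Theorem 5.6.** *Let $\varepsilon,\delta\in(0,1)$ and $d\ge1$. Suppose $\mathbb M$ has $\varepsilon_{\mathsf{avg}}$-approximate logit rank $d$, where*
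$$
\varepsilon_{\mathsf{avg}}\le\frac{\varepsilon^3}{5000\,T^6d^2q^4}.
$$
*There is an algorithm that, given $d,\varepsilon,\delta$, makes $N=O(T^6d^2q^3\varepsilon^{-2}\log(2/\delta))$ logit queries, runs in time $\operatorname{poly}(N)$, and outputs a model $\hat{\mathbb M}$ such that $D_{\mathsf{TV}}(\mathbb M,\hat{\mathbb M})\le\varepsilon$ with probability at least $1-\delta$. Sampling from $\hat{\mathbb M}$ takes time $\operatorname{poly}(N)$ and no further queries.*

*Proof.* Set
$$
n=\lfloor 32T^2qd/\varepsilon\rfloor,\qquad K=\lceil\log_2(2/\delta)\rceil,\qquad m=\lceil 8\varepsilon^{-2}\ln(4K/\delta)\rceil.
$$
Then $32T^2qd/\varepsilon\le n+1\le 33T^2qd/\varepsilon$. The bound of Lemma 5.5 is therefore at most $\varepsilon/8+1089\varepsilon/10000<0.24\,\varepsilon$. By Markov's inequality, one run of Algorithm 1 yields a model within distance $\varepsilon/2$ of $\mathbb M$ with probability at least $1/2$. Perform $K$ independent runs. Except with probability $\delta/2$, at least one of the resulting candidates is within distance $\varepsilon/2$.

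Next, draw $m$ fresh sequences from $\mathbb M$. Score each candidate by the average of its function $\ell$ over these sequences, and output the candidate with the lowest score. By Lemma 5.2, a score is an average of $m$ independent $[0,1]$-valued variables whose mean is the candidate's distance from $\mathbb M$. By Hoeffding's inequality, all scores are within $\varepsilon/4$ of their means, except with probability $2Ke^{-m\varepsilon^2/8}\le\delta/2$. Outside the two failure events, the output is within distance $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$ of $\mathbb M$.

The number of queries is at most $K(2nT+n^2qT^2)+mT$, which is of the stated order. The computation consists of forming and solving $KmTq$ linear programs, each with $O(n)$ variables and constraints. ∎

The following remarks cover variants of the setting and are not used above.

**Remark 5.7 (Approximate logit oracle).** As in [GLS25], the oracle need not be exact. Suppose its centered answers are given by a function $\mathbb L'$ with $|\mathbb L'-\mathbb L|\le\eta\le1/T$ everywhere. It is then an exact oracle for the model $\mathbb M'$ with logits $\mathbb L'$. The first inequality in (3), applied in both directions, gives $e^{-2T\eta}\le\mathbb M'(y)/\mathbb M(y)\le e^{2T\eta}$. Hence $D_{\mathsf{TV}}(\mathbb M,\mathbb M')\le2T\eta$, and the same vectors $a_s,b_s$ show that $\mathbb M'$ has $e^4(\varepsilon_{\mathsf{avg}}+\eta)$-approximate logit rank $d$. Applying Theorem 5.6 to $\mathbb M'$ handles $\eta\le\varepsilon_{\mathsf{avg}}$ with only a change of constants.

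**Remark 5.8 (Precision).** Like [GLS25], we treat oracle answers as real numbers and count a linear program as polynomial time. Few bits are needed. Rounding the table to precision $\tau$ moves each game value by at most $2Tn^2\tau$, which adds at most $2T^2qn^2\tau$ to the bound of Lemma 5.5. So an inverse polynomial $\tau$ suffices.

If the factors have norm at most $\alpha$, as assumed in [GLS25], the entries are also bounded. The absolute residuals of a table have total expectation less than $1$, by (4). With probability at least $1-\delta$, every entry with $t\ge1$ in the $K$ tables is therefore at most $\alpha^2+K/\delta$ in magnitude. For $t=0$ the payoff matrix is constant and no program is needed.

## 6 Conclusions and Future Directions

Apart from drawing samples, a model of approximately low logit rank can be learned from a single batch of queries. Two problems posed in [GLS25] are not resolved by this argument.

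**Dependence on the rank.** The requirement on $\varepsilon_{\mathsf{avg}}$ improves from about $d^{-9.5}$ to $d^{-2}$. The remaining factor arises because Lemma 5.4 charges for every residual in a table whose side is proportional to $d$. We do not know whether polynomial dependence on $d$ can be avoided.

**Conditional samples.** The payoff (2) uses logits of tokens that may be very unlikely after a spliced history, and these cannot be estimated from few samples. Learning from conditional samples alone, with no exponential dependence on the size of the logits, seems to need another idea.
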